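# Online Learning of Hidden Markov Filtering: From Statistical to Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the optimal filter of an unknown hidden Markov model (HMM) from one trajectory of length $T$, when the hidden state may be queried at most $Q$ times. We make no assumption on mixing, rank, observability or filter stability. For models with $d$ nonzero parameters, we first show that the minimax regret of state estimation is $\min\{T,dT/Q\}$ up to a logarithmic factor. Our main result determines the regret attainable in polynomial time. An algorithm based on random queries and restarts has regret $\tilde O(d(T/Q)^2)$, and this quadratic rate is optimal up to a factor $T^{\varepsilon}$ if learning parity with noise is hard. Hence about $d$ queries suffice for sublinear regret, whereas efficient algorithms need about $\sqrt{dT}$. For output estimation, the corresponding rates are $d$ and $dT/Q$. We also show that the $\sqrt T$ barrier persists when past states can be queried in hindsight.

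## 1 Introduction

The Bayes filter of an HMM computes the posterior distribution of the hidden state, and is the finite-state counterpart of the Kalman filter [2]. When the model is unknown, the usual approach is to estimate it and run the filter of the estimated model. The available guarantees rely on a rank condition to identify the model, and on a forgetting condition to keep model errors from accumulating [3, 4]. These conditions exclude models with deterministic transitions, long memory or fewer outputs than states. Even when they hold, the states are recovered only up to relabeling.

For linear Gaussian systems, Ye, Zhang, Chi, Du and Hu [1] proved that outputs alone do not allow sublinear regret in state estimation. Their remedy is to query the state at one random time in each block of steps. The loss at that time is representative of the whole block, so a guarantee on the queried steps extends to all steps. Their analysis requires a filter that is linear and exponentially stable, and an HMM filter need have neither property. Learning an HMM from its outputs is moreover cryptographically hard [8, 9]. This leads to two questions: *How many state queries are needed to learn the filter of an arbitrary HMM? Does the answer change when the learner must run in polynomial time?*

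We answer both questions. Our contributions are as follows.

- **Minimax regret for all HMMs.** Random queries combined with a mixture over models give state estimation regret $\tilde O(dT/Q)$. We prove a matching lower bound.
- **An efficient algorithm without filter stability.** We learn the model from randomly queried transitions and restart its filter from queried states. This gives regret $\tilde O(dT/Q)$ for output estimation and $\tilde O(d(T/Q)^2)$ for state estimation.
- **Matching computational limits.** Under the learning parity with noise (LPN) assumption, both rates are optimal among polynomial-time algorithms, jointly in $d$, $T$ and $Q$, up to a factor $T^\varepsilon$. The lower bounds allow adaptive queries and arbitrary estimates.

**Related Work.** De Castro, Gassiat and Le Corff [3] bound the filtering error in terms of the parameter error when all transition probabilities are positive. They estimate the parameters by the spectral method [5]. Li and Stoltz [4] give an online version under similar assumptions. Assumption-free results are known for output prediction [6, 7]. In particular, Han, Jiang and Wu [7] attain the optimal prediction risk by universal compression, in time exponential in the number of parameters.

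Several kinds of extra information are known to help. These include conditional samples of the outputs [10], the entire state sequence in hindsight [11], and all intermediate steps of an autoregressive process [13]. Training with partial state labels has been studied through expectation-maximization [12]. None of these works determines the trade-off between state queries and filtering regret.

We take the query scheme from [1]. Random sampling of this kind goes back to [14, 15]; see also [16]. The encoding of noisy parities in an HMM is due to [8, 9]. Hiding a message in random-looking output is the idea of steganography [18], and gaps between computational and statistical sample complexity were introduced in [17].

**Notations.** Let $[n]=\{1,\dots,n\}$ and $y_{s:t}=(y_s,\dots,y_t)$. The Euclidean norm is $\|\cdot\|$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Logarithms are natural unless a base is shown. We identify each element of a finite set with its standard basis vector, so conditional means are conditional distributions. The notation $\tilde O$ hides factors of $\log T$.

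## 2 Problem Formulation and Preliminaries

Consider an HMM with states $x_t\in[k]$ and outputs $y_t\in[\ell]$. The initial state $x_0$ has an arbitrary distribution, and for $t\ge1$,
$$\mathbb P(x_t=x',\,y_t=y\mid x_{0:t-1},y_{1:t-1})=A(x_{t-1},x')\,C(x',y),$$
where $A$ and $C$ are stochastic matrices. The *size* of the model is $\ell$ plus the number of nonzero entries of $A$ and $C$. It lies between $\max\{k,\ell\}$ and $\ell+k(k+\ell)$. Let $\mathcal M_d$ be the class of all models of size at most $d$.

**Bayes filter.** When the model is known, the minimum mean square error estimates based on the outputs are
$$\hat y_t^{\tt BF}=\mathbb E[y_t\mid y_{1:t-1}],\qquad \hat x_t^{\tt BF}=\mathbb E[x_t\mid y_{1:t}].$$

**Online learning problem.** The learner knows $k,\ell,d,T,Q$, where $d\le T$ and $1\le Q\le T$. In round $t\in[T]$, it does the following in order:

1. It returns a probability vector $\hat y_t$ and then observes $y_t$.
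2. It returns a probability vector $\hat x_t$.
3. It decides whether to query $x_t$.

It may also query $x_0$ before round 1. It makes at most $Q$ queries in every run. The regrets are
$${\tt R_y}(T)=\mathbb E\sum_{t=1}^T\big(\|y_t-\hat y_t\|^2-\|y_t-\hat y_t^{\tt BF}\|^2\big),\qquad {\tt R_x}(T)=\mathbb E\sum_{t=1}^T\big(\|x_t-\hat x_t\|^2-\|x_t-\hat x_t^{\tt BF}\|^2\big).$$
Both are at most $2T$. An algorithm is *efficient* if its estimates are rational and its worst-case running time is polynomial in $T,k,\ell$. It may be randomized.

**Summary of our main results.** The optimal worst-case regrets over $\mathcal M_d$ are as follows, with each entry capped at $T$.

| | Unlimited computation | Polynomial time |
|---|---|---|
| Output estimation | $d$ | $d\,(T/Q)$ |
| State estimation | $d\,(T/Q)$ | $d\,(T/Q)^2$ |

The first column is tight up to a logarithmic factor (Section 4). Its first entry is essentially known [7]. The second column is tight up to $T^\varepsilon$ under LPN, whenever $d\ge T^\varepsilon$ and $T/Q\ge T^\varepsilon$, for any fixed $\varepsilon>0$ (Section 5).

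## 3 Cost Functions and Count Estimators

We record two standard facts, whose proofs are in Appendix A. The first relates the squared error to the KL divergence.

**Lemma 3.1.** *Let $z$ be a random basis vector, let $\mathcal G\subseteq\mathcal H$ be sigma-fields, and set $p=\mathbb E[z\mid\mathcal H]$. For any $\mathcal H$-measurable probability vector $q$,*
$$\mathbb E\|z-q\|^2-\mathbb E\|z-\mathbb E[z\mid\mathcal G]\|^2\le\mathbb E\|z-q\|^2-\mathbb E\|z-p\|^2=\mathbb E\|p-q\|^2\le\mathbb E\,\mathrm{KL}(p\|q).$$

Next, consider a list of triples $(x,x',y)$. Let $N_A(x,x')$ and $N_C(x',y)$ count the corresponding pairs, and define
$$\hat A(x,x')=\frac{N_A(x,x')+1/k}{\sum_uN_A(x,u)+1},\qquad \hat C(x',y)=\frac{N_C(x',y)+1/\ell}{\sum_uN_C(x',u)+1}.\tag{1}$$
These are additive smoothing rules from universal coding [7, 20].

**Lemma 3.2.** *Consider a model in $\mathcal M_d$ and any triples $(u_i,u_i',w_i)$, $i\in[N]$. Let $\hat A_i,\hat C_i$ be given by (1) from the first $i-1$ triples. Then*
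$$\prod_{i=1}^N\frac{A(u_i,u_i')\,C(u_i',w_i)}{\hat A_i(u_i,u_i')\,\hat C_i(u_i',w_i)}\le(dN)^{d-1}.$$

Both of our algorithms divide time into blocks $B_i=\{(i-1)\tau+1,\dots,i\tau\}$, $i\in[H]$, where $H=\lceil T/\tau\rceil$. As in [1], they draw $t_i$ uniformly from $B_i$, independently of everything else. In the analysis we let the last block run to its end. This does not affect any estimate up to time $T$.

## 4 Learning the Filter with Unlimited Computation

### 4.1 Lower Bound Results

**Theorem 4.1.** *Let $d\ge8$. For every algorithm, some model in $\mathcal M_d$ gives ${\tt R_x}(T)\ge2^{-11}\min\{T,dT/Q\}$, and some model in $\mathcal M_d$ gives ${\tt R_y}(T)\ge2^{-11}d$.*

**Proof idea.** The chain cycles through about $\min\{d,Q\}$ hidden coins of unknown bias, and each query reveals one toss. Appendix B applies Assouad's method to this family.

### 4.2 Online Learning Algorithm

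Define a reference law $\bar{\mathbb P}$ on trajectories as follows. The state $x_0$ is uniform. Each pair $(x_t,y_t)$ is drawn from the model (1) computed from all earlier triples $(x_{s-1},x_s,y_s)$.

> **Algorithm 1: Mixture filter with random queries**
>
> Set $\tau=\lceil T/Q\rceil$. For $i=1,\dots,H$:
> 1. Draw $t_i$ uniformly from $B_i$, and query $x_{t_i}$ in round $t_i$.
> 2. For $t\in B_i$, return $\hat y_t=\bar{\mathbb E}[y_t\mid y_{1:t-1}]$ and $\hat x_t=\bar{\mathbb E}[x_t\mid y_{1:t},x_{t_1},\dots,x_{t_{i-1}}]$.

**Theorem 4.2.** *Algorithm 1 makes at most $Q$ queries. For every model in $\mathcal M_d$,*
$${\tt R_y}(T)\le d\log(2dT),\qquad{\tt R_x}(T)\le\lceil T/Q\rceil\,d\log(2dT).$$

The estimates can be computed in time $T^{O(k^2+k\ell)}$ by dynamic programming over counts, as in [7]. Any computational lower bound must therefore let the model size grow with $T$.

### 4.3 Proof of Theorem 4.2

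We have $H\le Q$ and $H\tau\le2T$. On trajectories of length $H\tau$, Lemma 3.2 and $k\le d$ give $\mathrm{KL}(\mathbb P\|\bar{\mathbb P})\le d\log(2dT)$. The output bound follows by marginalizing to the outputs and applying the chain rule and Lemma 3.1.

Give the times $t_i$ the same independent law under both measures, and let $Z_i=(t_i,x_{t_i},y_{B_i})$. Write $D(U\mid V)$ for the $\mathbb P$-expected divergence between the two conditional laws of $U$ given $V$. Data processing and the chain rule give
$$\begin{aligned}d\log(2dT)\ge\sum_iD(Z_i\mid Z_{1:i-1})&=\frac1\tau\sum_i\sum_{t\in B_i}D(x_t,y_{B_i}\mid Z_{1:i-1})\\&\ge\frac1\tau\sum_i\sum_{t\in B_i}D(x_t\mid Z_{1:i-1},y_{1:t}).\end{aligned}$$
The equality holds because $t_i$ is uniform and independent. The last step discards the outputs after time $t$ and uses the chain rule again. Lemma 3.1 with $\mathcal H=\sigma(Z_{1:i-1},y_{1:t})$ and $\mathcal G=\sigma(y_{1:t})$ completes the proof. ∎

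## 5 Learning the Filter in Polynomial Time

### 5.1 Lower Bound Results

An *LPN sample* with key $s\in\mathbb F_2^n$ is a string $(a,\langle a,s\rangle\oplus e)$, where $a\in\mathbb F_2^n$ is uniform and $e\sim\mathrm{Bernoulli}(1/8)$ is independent. We call its last bit the *check bit*. We use the standard decisional LPN assumption [19].

**Assumption 5.1.** For every constant $c$ and all sufficiently large $n$, no circuit of size $n^c$ distinguishes up to $n^c$ independent LPN samples with a common uniform key from uniform strings with advantage greater than $n^{-c}$.

**Theorem 5.1.** *Suppose Assumption 5.1 holds. Fix $\varepsilon\in(0,1)$ and an efficient algorithm. Let $T$ be sufficiently large, $T^\varepsilon\le d\le T$ and $1\le Q\le T^{1-\varepsilon}$. Then some model in $\mathcal M_d$ with binary outputs gives*
$${\tt R_x}(T)\ge2^{-22}\min\big\{T,\ T^{-\varepsilon}d\,(T/Q)^2\big\},$$
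*and some such model gives ${\tt R_y}(T)\ge T^{-\varepsilon}\min\{T,dT/Q\}$.*

**Proof idea.** The classical parity HMM becomes easy with queries, because consecutive states reveal the key. We therefore hide *when* the parities are computed. The chain usually emits fair bits. Occasionally it emits a short burst of LPN samples and then enters a hidden alarm state.

The Bayes filter knows the key and recognizes these bursts. An efficient learner can query inside one only by luck, so each key can be used almost $T/Q$ times before it is exposed. Each alarm can also last about $T/Q$ steps before the queries are likely to find it. With almost $d$ keys, the learner misses almost $d(T/Q)^2$ alarm steps.

### 5.2 Online Learning Algorithm with Restarts

> **Algorithm 2: Restarted filter with random queries**
>
> Set $\tau=\lceil T/\lfloor Q/3\rfloor\rceil$. For $i=1,\dots,H$:
> 1. Compute $\hat A_i,\hat C_i$ by (1) from the triples $(x_{t_j-1},x_{t_j},y_{t_j})$, $j<i$.
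> 2. Query $x_{(i-1)\tau}$ and set $q=x_{(i-1)\tau}$.
> 3. Draw $t_i$ uniformly from $B_i$. Query $x_{t_i-1}$ and $x_{t_i}$ when they occur.
> 4. For $t\in B_i$, return $\hat y_t=\hat C_i^\top\hat A_i^\top q$. After seeing $y_t$, update $q(x)\propto(\hat A_i^\top q)(x)\,\hat C_i(x,y_t)$ and return $\hat x_t=q$.

Each round takes $O(k^2+k\ell)$ arithmetic operations on rationals of polynomial length. Thus Algorithm 2 is efficient.

**Theorem 5.2.** *Let $Q\ge3$. Algorithm 2 makes at most $Q$ queries. For every model in $\mathcal M_d$,*
$${\tt R_y}(T)\le6d\,(T/Q)\log(dQ),\qquad{\tt R_x}(T)\le36d\,(T/Q)^2\log(dQ).$$

**Trade-off between queries and regret.** Algorithm 1 has sublinear state regret once $Q/(d\log T)\to\infty$. Algorithm 2 has sublinear state regret once $Q/\sqrt{dT\log T}\to\infty$. In the range of Theorem 5.1, every efficient algorithm has linear regret if $Q\le T^{-\varepsilon/2}\sqrt{dT}$.

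**The role of random queries.** The random queries make the estimated model accurate, on average, on the states that the trajectory visits. This takes the place of mixing. The restarts limit the effect of each model error to one block, which takes the place of filter stability. Each step costs one factor of $\tau$, and Theorem 5.1 shows that an efficient algorithm must pay for both.

### 5.3 Proof of Theorem 5.2

We have $3H\le Q$. Since $\lfloor Q/3\rfloor\ge Q/5$, we also have $\tau\le6T/Q$.

Let $\mathcal F_i$ be generated by the trajectory up to time $(i-1)\tau$ and by $t_1,\dots,t_{i-1}$. Let $P_i$ be the law of $(x_{B_i},y_{B_i})$ given $\mathcal F_i$. Let $\hat P_i$ be its law under the model $(\hat A_i,\hat C_i)$ started from $x_{(i-1)\tau}$. Then
$$\Delta_i:=\mathbb E\,\mathrm{KL}(P_i\|\hat P_i)=\sum_{t\in B_i}\mathbb Ef_t,\qquad f_t=\log\frac{A(x_{t-1},x_t)\,C(x_t,y_t)}{\hat A_i(x_{t-1},x_t)\,\hat C_i(x_t,y_t)}.$$

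**Model error.** The time $t_i$ is independent of the trajectory and of $\hat A_i,\hat C_i$. Hence $\Delta_i=\tau\,\mathbb Ef_{t_i}$. Lemma 3.2 applied to the queried triples gives
$$\sum_i\Delta_i\le\tau d\log(dQ).\tag{2}$$

**Estimation error.** For $t\in B_i$, the estimates $\hat y_t$ and $\hat x_t$ are the conditional distributions under $\hat P_i$ given the outputs seen so far. Data processing and the chain rule give
$$\sum_{t\in B_i}\mathbb E\,\mathrm{KL}\big(\mathbb E[y_t\mid\mathcal F_i,y_{1:t-1}]\,\big\|\,\hat y_t\big)\le\Delta_i.$$
Applying the same two rules to $(y_{(i-1)\tau+1:t},x_t)$ gives, for each $t\in B_i$,
$$\mathbb E\,\mathrm{KL}\big(\mathbb E[x_t\mid\mathcal F_i,y_{1:t}]\,\big\|\,\hat x_t\big)\le\Delta_i.$$

**Overall regret upper bound.** By Lemma 3.1, ${\tt R_y}(T)\le\sum_i\Delta_i$ and ${\tt R_x}(T)\le\tau\sum_i\Delta_i$. Substituting (2) proves the theorem. ∎

### 5.4 Proof of Theorem 5.1

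**Notations used in this proof.** Set
$$c_0=2^{-15},\quad n=\lfloor T^{\varepsilon/3}\rfloor,\quad r=\lceil32\log_2T\rceil,\quad m=r(n+1),\quad J=\lfloor d/(20m)\rfloor.$$
We have $m^2=o(T^\varepsilon)$. For large $T$, it follows that $J\ge d/(40m)$ and $m\le c_0T/Q$. Choose any integer $L$ with $m\le L\le c_0T/Q$, and put $\lambda=c_0/\max\{Qm,JL\}$. Then
$$Qm\lambda\le c_0,\qquad J\lambda L\le c_0,\qquad QL\le c_0T,\qquad\lambda\ge T^{-3}.\tag{3}$$

**The hard model.** Draw independent uniform keys $s_1,\dots,s_J\in\mathbb F_2^n$. The chain starts in a state $\mathsf{idle}$. From there it begins an *excursion* of type $j$ with probability $\lambda$ for each $j\in[J]$, and otherwise stays idle. An excursion of type $j$ has two parts:

- a *burst* of $m$ steps, whose outputs are $r$ fresh LPN samples with key $s_j$;
- a stay in a state $\mathsf{alarm}_j$, which returns to $\mathsf{idle}$ with probability $1/L$ at each step.

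Idle and alarm states emit fair bits.

A burst state records $j$, the position in the burst, the current bit of $a$, and the partial inner product with $s_j$. Each bit of $a$ is drawn in the transition to the state that emits it. At a check position, the state emits the inner product with noise. So there are at most $4m$ burst states per type, each with at most two successors and two outputs. The size is at most $16Jm+6J+5\le20Jm\le d$. The state labels do not depend on the keys.

The *phase* is the state with its two stored bits removed. It is a Markov chain whose law does not depend on the keys.

**Regret decomposition.** Define the gains of the learner over two constant estimates,
$$\Gamma_x=\mathbb E\sum_t\big(\|x_t-\mathsf{idle}\|^2-\|x_t-\hat x_t\|^2\big),\qquad\Gamma_y=\mathbb E\sum_t\big(\tfrac12-\|y_t-\hat y_t\|^2\big),$$
where the expectation includes the keys. Define $\Gamma_x^{\tt BF},\Gamma_y^{\tt BF}$ in the same way for the Bayes filter, which knows the keys. The regrets averaged over the keys are $\Gamma_x^{\tt BF}-\Gamma_x$ and $\Gamma_y^{\tt BF}-\Gamma_y$. The following two lemmas are proved in Appendix C.

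**Lemma 5.1.** *$\Gamma_x^{\tt BF}\ge TJ\lambda L/64$ and $\Gamma_y^{\tt BF}\ge TJ\lambda r/8$.*

**Lemma 5.2.** *Under Assumption 5.1, an efficient algorithm has $\Gamma_x\le TJ\lambda L/128$ and $\Gamma_y\le TJ\lambda r/16$ for all sufficiently large $T$.*

**Overall regret lower bound.** For state estimation, take $L=\lfloor c_0T/Q\rfloor\ge c_0T/(2Q)$. Some choice of keys then gives
$${\tt R_x}(T)\ge\frac{TJ\lambda L}{128}=2^{-22}\min\Big\{T,\frac{TJL}{Qm}\Big\}\ge2^{-22}\min\Big\{T,\frac{c_0\,d\,(T/Q)^2}{80m^2}\Big\}.$$
For output estimation, take $L=m$. Some choice of keys gives
$${\tt R_y}(T)\ge\frac{TJ\lambda r}{16}\ge\frac{c_0}{640m^2}\min\{T,dT/Q\}.$$
Since $m^2=o(T^\varepsilon)$, the theorem follows. ∎

## 6 Extensions and Further Comparisons to Existing Work

### 6.1 Queries in Hindsight

In some applications, old data can be labeled after the fact [11]. Suppose that at the end of round $t$ the learner may query any of $x_0,\dots,x_t$, within the same total budget. It could then locate a burst in the model above by a binary search backward from an alarm. A different model restores the barrier, as we prove in Appendix D.

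**Theorem 6.1.** *Suppose Assumption 5.1 holds. Fix $\varepsilon\in(0,1/2)$ and an efficient algorithm with hindsight queries. For all sufficiently large $T$ and all $Q\le T^{1/2-\varepsilon}$, some model of size at most $T^\varepsilon$ with binary outputs gives ${\tt R_x}(T)\ge2^{-19}T$.*

### 6.2 Comparisons and Scope

The filtering guarantees of [3, 4] need no queries. They hold up to relabeling, and their constants diverge as the smallest transition probability or a relevant singular value tends to zero. Theorems 4.2 and 5.2 hold with absolute constants for every HMM.

For output prediction without queries, the efficient method of [7] has per-step risk $O(\log k\log\ell/\log T)$. Theorem 5.2 gives average risk $\tilde O(d/Q)$. The hardness results of [6–9] concern learners with no state information, whereas Theorem 5.1 tolerates up to $T^{1-\varepsilon}$ adaptive state queries.

Our bounds hold in expectation, while the upper bounds of [1] are stated with high probability. Theorems 5.1 and 6.1 are conditional on LPN. The other results are unconditional.

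## 7 Conclusion

We determined the trade-off between state queries and regret for learning the filter of an arbitrary HMM, with and without a limit on computation. Moving from output to state estimation multiplies the optimal regret by $T/Q$. Under LPN, requiring polynomial time multiplies it by $T/Q$ again. It remains open to remove the logarithmic and $T^\varepsilon$ factors, and to find the full efficient trade-off for hindsight queries when $Q>\sqrt T$.

# Appendix

## A Proofs of Preliminary Results

**Proof of Lemma 3.1.** The first inequality and the equality hold because conditional expectation is an orthogonal projection. The entries of $p-q$ sum to zero, so $\|p-q\|_\infty\le\|p-q\|_1/2$. Hence $\|p-q\|^2\le\|p-q\|_1^2/2\le\mathrm{KL}(p\|q)$ by Pinsker's inequality. ∎

**Proof of Lemma 3.2.** We may assume that the numerator is positive. Fix a row of $A$ or $C$, which has $w\le d$ entries. Suppose it is used $N'\le N$ times and produces $b$ distinct symbols, with counts $N_1,\dots,N_b$. The product of its estimated probabilities is
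$$\frac1{N'!}\prod_{i=1}^b\prod_{j=0}^{N_i-1}\Big(j+\frac1w\Big)\ge\frac{w^{-b}\prod_i(N_i-1)!}{N'!}\ge(dN)^{-b}\,\frac{\prod_iN_i!}{N'!}.$$
The product of its true probabilities is at most $\prod_iN_i!/N'!$, because all rearrangements of the symbols are equally likely. The number $b$ is at most the number of nonzero entries of the row. These numbers sum to at most $d-1$ over all rows. ∎

## B Proof of Theorem 4.1

Let $M=\min\{\lfloor d/8\rfloor,Q\}$ and $\delta^2=M/(16Q)\le1/16$. For $\theta\in\{\pm1\}^M$, consider states $(i,b)\in[M]\times\{\pm1\}$ with a fixed initial state. The index $i$ advances cyclically. On arrival at $i$, the bit $b$ is drawn afresh with mean $\delta\theta_i$. The output is constant. The size is at most $6M+2\le d$.

Let $P_\theta$ be the law of the learner's transcript, including its coins. Let $\theta^i$ be $\theta$ with coordinate $i$ flipped, and let $N_i$ count the queries at index $i$. The chain rule gives
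$$\mathrm{KL}(P_\theta\|P_{\theta^i})\le\delta\log\frac{1+\delta}{1-\delta}\ \mathbb E_\theta N_i\le3\delta^2\,\mathbb E_\theta N_i.$$
Let $\beta_i$ be the total variation distance between $P_\theta$ and $P_{\theta^i}$, averaged over uniform $\theta$. Since $\sum_iN_i\le Q$, the inequalities of Pinsker and Jensen give $M^{-1}\sum_i\beta_i\le\sqrt{3/32}\le1/2$.

Given $\theta$, the state $x_t$ is independent of $\hat x_t$. So the regret in round $t$ is $\mathbb E_\theta\|\hat x_t-\mathbb E_\theta x_t\|^2$. If the index is $i$, the means under $\theta$ and $\theta^i$ have squared distance $2\delta^2$. The squared distances of any estimate from these two means therefore sum to at least $\delta^2$. Thus the average regret in this round is at least $\delta^2(1-\beta_i)/2$.

Each index occurs at least $T/(2M)$ times. The average total regret is therefore at least
$$\frac{T\delta^2}8=\frac{TM}{128Q}\ge2^{-11}\min\{T,dT/Q\}.$$

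For output estimation, let the state emit $b$, so that queries add no information. The same argument with $T$ in place of $Q$ gives $2^{-11}d$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Lemma 5.1

Read a window of $m$ consecutive outputs as $r$ groups $(a,b)$ of $n+1$ bits. The window *passes test $j$* if $b\ne\langle a,s_j\rangle$ in at most $r/4$ groups.

**Lemma C.1.** *Fix distinct keys and condition on the phase path. A type-$j$ burst passes test $j$ with probability at least $1-1/T$. A window that meets no type-$j$ burst passes with probability at most $T^{-4}$.*

*Proof.* In a type-$j$ burst, the violations are independent with mean $1/8$. By Hoeffding's inequality, the test fails with probability at most $e^{-r/32}\le1/T$.

Now consider a group in a window of the second kind. If it does not end at a check position, its last bit is fair given all earlier outputs. Otherwise it is exactly one fresh sample with a key $s_{j'}\neq s_j$, and its violation indicator $\langle a,s_j\oplus s_{j'}\rangle\oplus e$ is fair. The violations are thus independent fair bits. Hoeffding's inequality gives the bound $e^{-r/8}\le T^{-4}$. ∎

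An excursion has mean length $m+L\le2L$. Hence, for every $t$,
$$\mathbb P(x_t\ne\mathsf{idle})\le2J\lambda L\le2c_0.\tag{C.1}$$

**State estimation.** Fix distinct keys and $t\ge L+m$. Let $F_j$ be the event that some window ending at one of the times $t-L,\dots,t-1$ passes test $j$. A type-$j$ burst meets these windows with probability at most $\lambda(L+2m)$. Thus
$$\mathbb P(F_j)\le\lambda(L+2m)+LT^{-4}\le4\lambda L.$$
For $i\in[L]$, consider the event that a type-$j$ burst ends at time $t-i$, passes the test, and is followed by an alarm that lasts through time $t$. These events are disjoint, so
$$\mathbb P(x_t=\mathsf{alarm}_j,\,F_j)\ge(1-2c_0)\,\lambda\,(1-1/T)\sum_{i=1}^L(1-1/L)^{i-1}\ge\frac{\lambda L}2.$$
The event $F_j$ is determined by the outputs. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\big[\hat x_t^{\tt BF}(\mathsf{alarm}_j)^2\big]\ge\frac{\mathbb P(x_t=\mathsf{alarm}_j,\,F_j)^2}{\mathbb P(F_j)}\ge\frac{\lambda L}{16}.$$
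By Lemma 3.1, the gain in round $t$ is $\mathbb E\|\hat x_t^{\tt BF}-\mathsf{idle}\|^2$. It is always nonnegative, and here it is at least $J\lambda L/16$. At least $T/2$ rounds satisfy $t\ge L+m$. The keys are distinct with probability at least $1-J^22^{-n}\ge1/2$. Hence $\Gamma_x^{\tt BF}\ge TJ\lambda L/64$.

**Output estimation.** Fix any keys. Let $\mathsf H$ denote entropy in bits and $h$ the binary entropy function. The standard inequality $h(p)\ge4p(1-p)$ shows that the Bayes loss $2p(1-p)$ is at most $h(p)/2$. The total gain is thus at least $(T-\mathsf H(y_{1:T}))/2$.

Let $V_t$ be the type of the burst that starts at time $t$, or $0$ if none starts. Each nonzero value has probability at most $\lambda$. By (3),
$$\mathsf H(V_{1:T})\le TJ\lambda\log_2(e/\lambda)\le4TJ\lambda\log_2T\le TJ\lambda r/8.$$
Given $V_{1:T}$ and the earlier outputs, a check bit has entropy $h(1/8)\le0.55$, and every other output has entropy $1$. By (C.1), the expected number of check positions is at least $r(T-m)J\lambda(1-2c_0)\ge0.9\,TJ\lambda r$. Hence
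$$T-\mathsf H(y_{1:T})\ge(0.45\cdot0.9-0.125)\,TJ\lambda r\ge TJ\lambda r/4.$$
This proves the second bound. ∎

### C.2 Proof of Lemma 5.2

The learner may expose some of the keys. We therefore split its gain by type and treat one key at a time.

**Step 1: Splitting the gain.** Let $z_{j,t}$ indicate that time $t$ lies in a type-$j$ excursion. Let $c_{j,t}$ indicate that it is a check position of a type-$j$ burst. Put
$$u_t=1-\hat x_t(\mathsf{idle}),\qquad v_t=\hat y_t(1)-\hat y_t(0),\qquad\rho=4\lambda L.$$
Let $\xi_t=1$ if the output bit is $1$, and $\xi_t=-1$ otherwise. Let $\nu_j$ be the time of the first query inside a type-$j$ burst, or $\infty$ if there is none. With all sums restricted to $t\in[T]$, define
$$G_j^x=\sum_{t\le\nu_j}u_t(z_{j,t}-\rho)+\sum_{t>\nu_j}z_{j,t},\qquad G_j^y=\sum_{t\le\nu_j}\xi_tv_tc_{j,t}+\sum_{t>\nu_j}c_{j,t}.$$
Both lie in $[-T,T]$.

If $x_t$ is idle, the state gain in round $t$ is at most $-u_t^2$. Otherwise $\|x_t-\hat x_t\|^2\ge2(1-u_t)^2$, so the gain is at most $4u_t-u_t^2$. In both cases it is at most
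$$4u_t\sum_jz_{j,t}-u_t^2\le4\sum_ju_t(z_{j,t}-\rho)+4(J\rho)^2.$$
The output gain in round $t$ is $\xi_tv_t-v_t^2/2\le\xi_tv_t$. Outside check positions, $\xi_t$ is a fresh fair sign. Consequently,
$$\Gamma_x\le4T(J\rho)^2+4\sum_j\mathbb EG_j^x,\qquad\Gamma_y\le\sum_j\mathbb EG_j^y.\tag{C.2}$$

**Step 2: Replacing one key.** Fix $j$. Consider the following procedure, whose input is $T$ strings of $n+1$ bits.

1. It draws the other keys and the phase path.
2. It generates the outputs, filling the type-$j$ bursts with successive input strings.
3. It runs the learner, and halts it when it makes the query at time $\nu_j$.
4. It computes $G_j^x$ and $G_j^y$.

Every query before $\nu_j$ can be answered without $s_j$. The estimates in round $\nu_j$ precede the query, and the later terms of the two statistics depend only on the phase path.

If the input consists of LPN samples with a uniform key, both statistics have their true laws. Let $\mathbb P_j$ and $\mathbb E_j$ refer to uniform input. For $G\in\{G_j^x,G_j^y\}$, accepting with probability $(G+T)/(2T)$ distinguishes the two inputs with advantage $|\mathbb EG-\mathbb E_jG|/(2T)$.

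The internal randomness of this test is independent of its input, so it can be fixed by averaging. This gives a circuit of size polynomial in $T$, and hence in $n$, uniformly in $d,Q,L,j$. For large $T$, Assumption 5.1 bounds its advantage by $T^{-4}$. Thus
$$\mathbb EG\le\mathbb E_jG+2T^{-3}\le\mathbb E_jG+2\lambda.\tag{C.3}$$

**Step 3: Adaptive queries rarely find an excursion.** We now work under $\mathbb P_j$, where no queries occur after $\nu_j$. Define the *masked state* by merging $\mathsf{idle}$ and all type-$j$ states into one symbol $*$. Let $\mathcal V_t$ consist of the learner's coins, the other keys, the outputs and masked states through time $t$, and the phases at the times queried before $t$. It determines $u_t$, the event $\{t\le\nu_j\}$, and the decision to query at time $t$.

Write $z_{j,t}=z_t^{\rm new}+z_t^{\rm old}$. Here $z_t^{\rm new}$ indicates that a type-$j$ excursion is running at time $t$ and has received no query before time $t$.

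**Lemma C.2.** *$\mathbb E_j[z_t^{\rm new}\mid\mathcal V_t]\le\rho$, and $\mathbb P_j(z_t^{\rm new}=1\text{ and }t\text{ lies in the burst}\mid\mathcal V_t)\le2\lambda m$.*

*Proof.* Fix a value of $\mathcal V_t$. Consider $g\in[t]$ such that the masked state is $*$ at times $t-g+1,\dots,t$ and no query is made at times $t-g+1,\dots,t-1$. Compare two continuations from an idle state at time $t-g$:

- a type-$j$ excursion starts at time $t-g+1$ and is still running at time $t$;
- the chain stays idle through time $t$.

Their probabilities are $\lambda S(g)$ and $(1-J\lambda)^g$, where $S(g)=(1-1/L)^{\max\{0,g-m-1\}}$. Both produce the same masked states and $g$ fair output bits. The conditional probability of the first continuation given $\mathcal V_t$ is therefore at most $\lambda S(g)(1-J\lambda)^{-g}$.

By (3), we have $(1-J\lambda)^{-(m+1)}\le4/3$ and $(1-1/L)/(1-J\lambda)\le1-1/(2L)$. Summing over $g\le m$ gives at most $\frac43\lambda m$. Summing over all $g$ gives at most $\frac43\lambda(m+2L)\le\rho$. ∎

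The query at time $\nu_j$ is the first query of its excursion, because the burst precedes the alarm. Summing Lemma C.2 over the at most $Q$ queries gives
$$\mathbb P_j(\nu_j\le T)\le2\lambda mQ.\tag{C.4}$$
In the same way, the expected number of type-$j$ excursions that receive a query is at most $Q\rho$. After its first query, an excursion has conditional mean remaining length at most $2L$. Thus $\mathbb E_j\sum_tz_t^{\rm old}\le2LQ\rho$.

**Step 4: Bounding the statistics.** We have
$$G_j^x\le\sum_{t\le\nu_j}u_t(z_t^{\rm new}-\rho)+\sum_{t>\nu_j}z_t^{\rm new}+\sum_tz_t^{\rm old}.$$
By Lemma C.2, the first sum has nonpositive mean and the second has mean at most $T\rho\,\mathbb P_j(\nu_j\le T)$. Using (3) and (C.4),
$$\mathbb E_jG_j^x\le2\lambda mQ\,T\rho+2LQ\rho\le4c_0T\rho.$$

The first sum in $G_j^y$ has mean zero under $\mathbb P_j$, because the type-$j$ check bits are now fresh fair bits. After time $\nu_j$, at most $r$ check positions remain in the current burst. The conditional mean number of later type-$j$ bursts is at most $T\lambda$. Hence
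$$\mathbb E_jG_j^y\le2\lambda mQ\,r(1+T\lambda)\le4c_0T\lambda r,$$
where we used $mQ\le c_0T$ and $\lambda mQ\le c_0$.

Substituting these bounds and (C.3) into (C.2) gives
$$\Gamma_x\le128c_0\,TJ\lambda L+8J\lambda\le\frac{TJ\lambda L}{128},\qquad\Gamma_y\le4c_0\,TJ\lambda r+2J\lambda\le\frac{TJ\lambda r}{16}.$$
This proves the lemma. ∎

## D Proof of Theorem 6.1

Take $n,r,m$ as in Section 5.4 and a single uniform key. Set $w=\lceil\sqrt{Tm}\rceil$ and $L=64w$. For large $T$, we have $m\le w\le T/4$.

**The model.** There are two independent processes.

- The *mode* $\sigma_t\in\{\pm1\}$ starts uniform and is redrawn uniformly with probability $1/L$ at each step.
- The *clock* $\kappa_t$ starts at $0$. From $0$ it moves to $1$ with probability $1/L$. It then counts up to $m$ and returns to $0$.

The outputs are fair bits while $\kappa_t=0$. While the clock runs, they form a burst of LPN samples, except that a check bit emitted in mode $-1$ is replaced by a fair bit. Storing two bits as before gives an HMM of size at most $100m\le T^\varepsilon$. Note that $\mathbb P(\kappa_t\ne0)\le m/L$.

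Let $e_+$ and $e_-$ be the two states with clock $0$. We measure gains relative to the constant estimate $\bar x=(e_++e_-)/2$.

**Gain of the Bayes filter.** For $t\ge2w$, let $I=\{t-2w+1,\dots,t\}$. Let $F$ be the event that some window inside $I$ passes the test of Appendix C.1.

The event $\{x_t=e_+\}\cap F$ occurs if the mode is $+1$ throughout $I$, $\kappa_{t-2w}=0$, exactly one burst starts in $I$, it starts in the first half of $I$, and it passes. Thus
$$\mathbb P(x_t=e_+,\,F)\ge\Big(\frac12\cdot\frac{31}{32}\Big)\cdot\frac{63}{64}\cdot\Big(\frac1{64}\cdot\frac{31}{32}\Big)\cdot0.9\ge\frac3{512}.$$
If $\sigma_t=-1$, the outputs in $I$ are independent fair bits unless the mode is redrawn in $I$ and the clock also runs during $I$. Hence
$$\mathbb P(x_t=e_-,\,F)\le\frac{2w}L\cdot\frac{3w}L+2wT^{-4}\le\frac1{512}.$$
Therefore $u_t^{\tt BF}=\hat x_t^{\tt BF}(e_+)-\hat x_t^{\tt BF}(e_-)$ satisfies $\mathbb E[u_t^{\tt BF}\mathbf 1_F]\ge2^{-8}$. The gain in round $t$ is
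$$\mathbb E\|\hat x_t^{\tt BF}-\bar x\|^2\ge\tfrac12\,\mathbb E\big[(u_t^{\tt BF})^2\big]\ge2^{-17}.$$
The total gain is at least $2^{-18}T$.

**Gain of the learner.** Run the learner, answering every query with the correct mode and with clock $0$. Let $E$ be the event that some queried time has a nonzero clock. Outside $E$, this run agrees with the true run. In this run, put $u_t=\hat x_t(e_+)-\hat x_t(e_-)$ and
$$G=\sum_t\sigma_tu_t+3\sum_t\mathbf 1\{\kappa_t\ne0\}+3T\,\mathbf 1_E\ \in[-T,7T].$$
The true gain in any round is at most $3/2$. Outside $E$, it is at most $\frac12-\frac12(\sigma_t-u_t)^2\le\sigma_tu_t$ whenever $\kappa_t=0$. So the true total gain is at most $G$.

The statistic $G$ can be computed from the LPN samples without the key. As in Step 2 of Appendix C.2, replacing the samples by uniform strings changes $\mathbb EG$ by $o(1)$. After this replacement, the outputs are independent of the mode and the clock. The run is then independent of the clock, so $\mathbb P(E)\le Qm/L$.

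Let $s<t$ be the largest time index queried before $\hat x_t$ is returned. Whether the learner has a given transcript with this index depends on the mode only through $\sigma_{0:s}$. By the Markov property, the conditional mean of $\sigma_t$ is $(1-1/L)^{t-s}\sigma_s$. It is zero if no query has been made. Summing over $t$ and over the at most $Q$ values of $s$ gives $\mathbb E\sum_t\sigma_tu_t\le QL$.

The expected gain of the learner is therefore at most
$$QL+\frac{3Tm}L+\frac{3TQm}L+o(1)=O\big(Q\sqrt{Tm}\big)=o(T).$$
For large $T$, the regret averaged over the key is at least $2^{-19}T$, and some key attains this bound. ∎
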